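# A SHORT PROOF OF THE MEAN IMBALANCE BOUND UNDER STRICT OVERLAP

Claude

*Autonomous unpublished manuscript*

Strict overlap limits how far apart the treated and control covariate means can be, whatever the number of covariates. D'Amour, Ding, Feller and Sekhon proved this for sub-exponential covariates by combining a lower bound on test error with a tail inequality. We prove their theorem with one chain of three inequalities: Jensen's inequality and the two hypotheses. The proof uses no test, tail bound, divergence or optimization, and it treats both regimes of the bound at once. It also halves the bound and needs the tail condition in only one population. No further constant factor can be gained.

*Keywords and phrases:* causal inference, overlap, covariate balance, sub-exponential distributions.

## 1. Introduction.

Adjusting for many covariates in an observational study usually requires strict overlap, meaning that the propensity score stays in an interval $[\eta,1-\eta]$. D'Amour, Ding, Feller and Sekhon [5] showed that this is a severe requirement in high dimensions, because it leaves little room for the covariate means to differ. The following consequence of Theorem 1 below gives a sense of scale.

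EXAMPLE 1 (Binary Covariates). Half of a population is treated, and $p$ binary covariates are independent among the controls. If each prevalence differs by at least $0.1$ between treated and control units, then strict overlap with $\eta=0.01$ is impossible once $p\ge 230$.

The results of [5] culminate in their Theorem 4, which we take as the main theorem. In the notation of Section 2, it states that if strict overlap holds and the covariates are sub-exponential with parameters $(\sigma^2,b)$ in both populations, then

$$
\|\mu_1-\mu_0\|\le
\begin{cases}
\sqrt{8\sigma^2\log(1/\eta^*)} & \text{if } \sigma^2/b^2>2\log(1/\eta^*),\\[2pt]
4b\log(1/\eta^*) & \text{if } \sigma^2/b^2\le 2\log(1/\eta^*).
\end{cases}
\tag{1}
$$

In this paper, we give a direct proof of (1). The tail condition bounds an expectation in one population, and overlap transfers any such bound to the other. There is therefore no need to pass from expectations to error probabilities and back.

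The device is classical. Applying Jensen's inequality to an exponential and then bounding its expectation crudely is the standard proof of the maximal inequality, usually credited to Pisier [4, Section 2.5]. Close relatives are the transportation lemma [4, Lemma 4.18] and the bound on conditional value-at-risk by entropic value-at-risk [1]. Our contribution is to show that this device, applied on one suitably chosen ball, proves (1) with no intermediate result.

Section 2 fixes notation. Section 3 proves the main theorem and deduces the Gaussian bound of [5]. Section 4 covers the two information bounds of [5], which are no longer needed as lemmas. Section 5 compares the proof with earlier arguments. Appendix A gives a direct proof of the variance bound that serves as the main theorem of the later paper [6].

## 2. Framework and Preliminaries.

### 2.1. *Notation and Setup.*

Let $T\in\{0,1\}$ be the treatment indicator and $X\in\mathbb R^p$ the covariate vector. The dimension is arbitrary but fixed, so we omit it from subscripts. Write $e(X)=P(T=1\mid X)$ and $\alpha=P(T=1)$. For $t=0,1$, let $P_t$ be the law of $X$ given $T=t$, with expectation $\mathrm E_t$ and mean $\mu_t$. The norm $\|\cdot\|$ is Euclidean.

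ASSUMPTION 1 (Strict Overlap). For some $\eta\in(0,1/2)$, we have $\eta\le e(X)\le 1-\eta$ with probability 1.

This is slightly weaker than the assumption of [5], in which both inequalities are strict. The tail condition is the same as theirs.

DEFINITION 1 (Sub-exponential Covariates). For $\sigma,b\ge0$, the vector $X$ is *sub-exponential with parameters $(\sigma^2,b)$ under $P_t$* if $\mu_t$ exists and

$$
\mathrm E_t\exp\{a'(X-\mu_t)\}\le \exp(\sigma^2\|a\|^2/2)
\quad\text{for all } a\in\mathbb R^p \text{ with } b\|a\|\le 1.
\tag{2}
$$

### 2.2. *Likelihood Ratio Form.*

By Bayes' rule, the likelihood ratio is

$$
r(X):=\frac{dP_1}{dP_0}(X)=\frac{1-\alpha}{\alpha}\cdot\frac{e(X)}{1-e(X)}.
$$

Assumption 1 therefore gives, with probability 1,

$$
|\log r(X)|\le L:=\log\frac{1-\eta}{\eta}+\left|\log\frac{\alpha}{1-\alpha}\right|.
\tag{3}
$$

Note that $L>0$. The constant $\eta^*$ in (1) is defined by $\operatorname{logit}\eta^*=\operatorname{logit}(\min\{\alpha,1-\alpha\})+\operatorname{logit}\eta$. The right side is $-L$, so $\eta^*=1/(1+e^L)$.

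## 3. Strict Overlap Upper Bounds Mean Imbalance.

### 3.1. *Information Bound: Expectations.*

We use overlap only through the integrated form of (3). For every measurable $f\ge0$,

$$
\mathrm E_1 f(X)\le e^L\,\mathrm E_0 f(X),
\tag{4}
$$

and the same holds with the populations exchanged. In particular, if one population has a finite mean, so does the other.

### 3.2. *Application: Sub-Exponential Case.*

THEOREM 1 (Mean Distance Bound). Suppose that Assumption 1 holds and that $X$ is sub-exponential with parameters $(\sigma^2,b)$ under at least one of $P_0$ and $P_1$. Then

$$
\|\mu_1-\mu_0\|\le R:=\max\{\sigma\sqrt{2L},\ 2bL\}.
$$

PROOF. By symmetry, assume (2) for $t=0$. Let $a$ be any vector with $R\|a\|\le 2L$, so that $b\|a\|\le1$ and $\sigma^2\|a\|^2/2\le L$. Jensen's inequality, (4) and (2) give, in that order,

$$
e^{a'(\mu_1-\mu_0)}\ \le\ \mathrm E_1 e^{a'(X-\mu_0)}\ \le\ e^{L}\,\mathrm E_0 e^{a'(X-\mu_0)}\ \le\ e^{2L}.
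\tag{5}
$$

Hence $a'(\mu_1-\mu_0)\le 2L$. Take $a$ in the direction of $\mu_1-\mu_0$, with length $2L/R$ (arbitrarily long if $R=0$). □

COROLLARY 1 (Theorem 4 of [5]). Under the same hypotheses, (1) holds, even with its right side divided by 2.

PROOF. Put $L^*=\log(1/\eta^*)=\log(1+e^L)>L$. The case distinction in (1) selects the larger of its two expressions. Its right side is therefore $2\max\{\sigma\sqrt{2L^*},\,2bL^*\}\ge 2R$. □

REMARK 1. By the Cauchy–Schwarz inequality, the average imbalance satisfies

$$
\frac1p\sum_{k=1}^p\left|\mu_1^{(k)}-\mu_0^{(k)}\right|\le \frac{R}{\sqrt p}.
$$

For fixed $\eta$ and $\alpha$, this tends to zero whenever $\max\{\sigma,b\}=o(p^{1/2})$. This recovers [5, Corollary 4] and its asymptotic consequence.

REMARK 2. In Example 1, Hoeffding's lemma and independence give (2) under $P_0$ with $\sigma=1/2$ and $b=0$. Since $L=\log 99$, Theorem 1 forces $p\le 50\log 99<230$.

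The short argument does not cost a constant factor, even if all the hypotheses of [5] are retained.

PROPOSITION 1 (Sharpness). For every $c<1$, there is a population with $\|\mu_1-\mu_0\|>cR$ in which $\eta<e(X)<1-\eta$ and (2) holds under both $P_0$ and $P_1$.

The example is given in Appendix B.

### 3.3. *Application: Gaussian Case.*

In [5], the Gaussian bound has a separate derivation from the formula for the KL divergence between two normal laws. Here it is a special case.

COROLLARY 2 (Theorem 2 of [5]). If Assumption 1 holds and $P_1=N(\mu_1,\Sigma_1)$ with $\Sigma_1$ nonsingular, then

$$
\|\Sigma_1^{-1/2}(\mu_0-\mu_1)\|\le\sqrt{2L}.
$$

PROOF. The vector $\Sigma_1^{-1/2}X$ has the same propensity score as $X$. It satisfies (2) under $P_1$ with $\sigma=1$ and $b=0$, so Theorem 1 applies. □

REMARK 3. Corollary 2 does not require $P_0$ to be Gaussian. This matters because, as observed in [6], two Gaussian laws that satisfy strict overlap must coincide: their log likelihood ratio is a bounded polynomial, and hence constant.

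## 4. Strict Overlap Bounds Test Error and KL Divergence.

The two information bounds of [5] played no part in Section 3. We include them so that all four theorems in the body of [5] are covered.

PROPOSITION 2 (Theorem 3 of [5]). Under Assumption 1, every test $\phi(X)\in\{0,1\}$ satisfies

$$
\delta:=\max\{P_0(\phi=1),\,P_1(\phi=0)\}\ge\eta^*.
$$

PROOF. By (4), $1-\delta\le \mathrm E_1\phi\le e^L\,\mathrm E_0\phi\le e^L\delta$. Thus $\delta\ge 1/(1+e^L)$. □

This line replaces a proof by contradiction with two cases. It is familiar from the testing interpretation of differential privacy [11].

REMARK 4. Theorem 1 of [5] states that if $\eta<e(X)<1-\eta$, then both KL divergences between $P_0$ and $P_1$ are less than $L$. In that case (3) is strict, and averaging gives $\mathrm E_1\log r<L$ and $\mathrm E_0\log(1/r)<L$. This is the argument indicated in [5], and we claim no simplification of it.

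## 5. Discussion.

We compare (5) with the other approaches known to us.

### 5.1. *The Testing Argument.*

The proof of (1) in [5] has four steps.

1. Prove the lower bound on test error.
2. Invoke the two-regime sub-exponential tail inequality, which is itself derived from (2) by Markov's inequality and a constrained optimization.
3. Construct a test that thresholds a projection midway between the means, and bound its error under each population.
4. Invert the tail bound in each regime, and translate the boundary between regimes into a condition on $\eta^*$.

None of these steps occurs in Section 3. The midpoint in step 3 explains both the extra factor of 2 in (1) and the need for a tail condition in both populations.

### 5.2. *Divergence Arguments.*

The later paper [6] bounds the $\chi^2$ divergence using a theorem of Rukhin [9] and then applies the Cauchy–Schwarz inequality. This needs only second moments, but it proves a different bound. For $\alpha=1/2$, the resulting estimate in terms of $\sigma$ has order $\sigma\eta^{-1/2}$ as $\eta\to0$, whereas (1) grows at most logarithmically in $1/\eta$. A variant in [6] uses Hölder's inequality and higher moments to improve the dependence on $\eta$.

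The closest argument to ours can be assembled from the literature on transportation and fluctuation-response inequalities [4, 7, 10], although we have not seen it written out for (1). One first bounds the KL divergence by $L$. One then proves the change-of-measure inequality

$$
\mathrm E_1 g\le KL(P_1\|P_0)+\log \mathrm E_0e^{g},
$$

and finally minimizes $L/\lambda+\sigma^2\lambda/2$ over $0<\lambda\le1/b$. The dual representation of entropic value-at-risk [1] leads to the same minimization.

That route also yields Theorem 1, and it gives more when the divergence is known to be much smaller than $L$. The chain (5) is what remains of it after two steps are removed. The divergence is unnecessary because overlap bounds the likelihood ratio pointwise. The minimization is unnecessary because (2) contributes a factor of at most $e^L$ throughout the ball $R\|a\|\le2L$.

## APPENDIX A: ADDITIONAL VARIANCE RESULT

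The main theorem of [6] can also be proved without a theorem on divergences. Under Assumption 1, we have $\ell\le r\le u$, where

$$
\ell=\frac{1-\alpha}{\alpha}\cdot\frac{\eta}{1-\eta},\qquad
u=\frac{1-\alpha}{\alpha}\cdot\frac{1-\eta}{\eta}.
$$

THEOREM 2 (Variance Bound of [6]). Suppose that Assumption 1 holds and that $X$ has finite covariance matrix $\Sigma_t$ under $P_t$ for $t=0,1$. Then

$$
\|\mu_1-\mu_0\|^2\le\min\left\{(u-1)(1-\ell)\|\Sigma_0\|_{op},\ (\ell^{-1}-1)(1-u^{-1})\|\Sigma_1\|_{op}\right\}.
$$

PROOF. Let $d=\mu_1-\mu_0$, fix $s>\|\Sigma_0\|_{op}$, and put $Y=d'(X-\mu_0)/s$. Then $\mathrm E_0r=1$, $\mathrm E_0[(r-1)Y]=\|d\|^2/s$ and $\mathrm E_0Y^2\le\|d\|^2/s$. The terms in $r^2$ cancel in the following expectation, leaving

$$
0\le \mathrm E_0\left[(u-r)(r-\ell)+(r-1-Y)^2\right]
=(u-1)(1-\ell)-\frac{2\|d\|^2}{s}+\mathrm E_0Y^2 .
$$

Hence $\|d\|^2\le s(u-1)(1-\ell)$. Let $s\downarrow\|\Sigma_0\|_{op}$ to obtain the first bound. Exchanging the populations replaces $[\ell,u]$ by $[u^{-1},\ell^{-1}]$ and gives the second. □

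The product $(u-r)(r-\ell)$ comes from the usual proof of the Bhatia–Davis variance inequality [3], and the square comes from the usual proof of the Cauchy–Schwarz inequality.

## APPENDIX B: SHARPNESS PROOF

We use the Kearns–Saul inequality [8, 2], which is needed nowhere else in the paper. It states that if $Z$ is Bernoulli with mean $q\in(0,1/2)$, then for every real $a$,

$$
\mathrm E\,e^{a(Z-q)}\le e^{\sigma_q^2a^2/2},
\qquad
\sigma_q^2:=\frac{1-2q}{2\log\{(1-q)/q\}}.
$$

PROOF OF PROPOSITION 1. Choose $q\in(0,1/2)$ with $\sqrt{1-2q}>c$. Take $p=1$ and $\alpha=1/2$, and let $X$ be Bernoulli with mean $q$ under $P_0$ and mean $1-q$ under $P_1$. Then $|\mu_1-\mu_0|=1-2q$ and $e(X)\in\{q,1-q\}$. Thus $\eta<e(X)<1-\eta$ for every $\eta\in(0,q)$, and $L=\log\{(1-\eta)/\eta\}$.

Apply the Kearns–Saul inequality to $X$ under $P_0$ and to $1-X$ under $P_1$. This gives (2) in both populations, with $\sigma=\sigma_q$ and any $b$. Take $b=\sigma_q/\sqrt{2L}$, so that $R=\sigma_q\sqrt{2L}$. As $\eta\uparrow q$, we have $R\to\sqrt{1-2q}$, and so

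$$
\frac{|\mu_1-\mu_0|}{R}\to\sqrt{1-2q}>c. \qquad\square
$$
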